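# A Sharp Lower Bound for Arm Models of the 3D Dubins Path Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 3D Dubins path made of an arc, a segment and an arc can be computed as a posture of an RRPRR arm. Longer arms give paths with more pieces. We determine how close these can come to the true shortest path, for unit turning radius, exact end conditions and no obstacles. For every goal, either three pieces suffice, or $n^2$ times the excess length of the best $n$-piece path converges to the minimum of $\frac1{12\zeta}\big(\int\sqrt{|\tau|}\,ds\big)^3$ over the shortest paths. Here $\tau$ is the torsion and $\zeta\ge0$ is the constant in Sussmann's equation for helicoidal arcs. The limit is positive, and it is finite for almost every such goal. With helical pieces a similar law holds with $n^4$, unless a helix is itself shortest. For arcs and segments we also prove that three global quantities are $\Theta(n^{-2})$: the excess length integrated over all goals, the volume of goals whose excess is above a fixed $b\in(0,2\pi)$, and the reduction in turning radius that removes the excess everywhere.

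## I. Introduction and Related Work

The planar shortest-path problem for a forward-moving vehicle of bounded curvature has had a finite answer since 1957, when Dubins showed that a path of type CSC or CCC is optimal [1]. Here C is a tightest turn and S is a segment. In 3D, Baez, Navkar and Becker compute CSC paths from the inverse kinematics of an RRPRR arm [2], and Xu, Baryshnikov and Sung find them by a search in two variables [3]. The authors of [2] propose extending the arm method to obtain the true shortest paths. This paper measures how far it can be taken by adding joints.

Sussmann showed that some shortest paths in 3D are *helicoidal arcs*, which contain no circular or straight piece [4]; see also [5]. So no finite chain of arcs and segments is always optimal, but this does not say how much a chain loses. Wang and Balkcom search numerically over sequences of translations, rotations and screws [6].

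A chain of $n$ arcs is a piecewise constant control, and the exponent two is familiar for such controls. Veliov proved second-order approximation results for strongly convex differential inclusions [7]. The closest work to ours is [8], which describes the asymptotically optimal sampling nodes near a smooth optimal control of a bilinear system. The form of our constants comes from free-knot approximation [9]. It is also known that exact reachability can be lost when controls are sampled [10].

We prove an exact asymptotic law for the *global* minimum at every goal, with no uniqueness, normality or second-order hypothesis (Theorem 1). The convergence is far from uniform. We therefore also prove bounds of matching order over the whole goal space (Theorem 2).

### A. Problem statement

Paths start at the origin with direction $[0,0,1]^\top$. A goal is a pair $g=(x,v)\in\mathbb R^3\times S^2$, and volume means the product of Lebesgue measure and area. A *path* $\gamma$ is a unit-speed curve with Lipschitz tangent $T$. It is *valid* if $|T'|\le1$ almost everywhere. Let $L(g)$ be the least length of a valid path to $g$. It is attained, by the Arzelà–Ascoli theorem.

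Let $L_n^{(1)}(g)$ be the infimum of the lengths of valid paths to $g$ with at most $n$ pieces, each a segment or a circular arc of any radius at least 1. Define $L_n^{(2)}(g)$ in the same way with circular helices also allowed. We put $\inf\emptyset=\infty$ and write $L_n=L_n^{(1)}$. By compactness, $L$ and $L_n$ are lower semicontinuous, hence measurable. The problem is to determine the *gap* $L_n^{(k)}-L$ for $k=1,2$.

## II. Model

In [2], an arc is a pair of revolute joints and a segment is a prismatic joint. An arm assembled from $n$ such units produces paths with at most $n$ pieces. Lower bounds on $L_n$ therefore hold for all these arms, whatever the order of the units.

We describe a path in Bishop's frame $F=(E_1,E_2,T)$ [11], with $F(0)=I$. Its *control* is $u=u_1+iu_2$, where

$$T'=u_1E_1+u_2E_2=:Fu,\qquad E_1'=-u_1T,\qquad E_2'=-u_2T .$$

The pieces allowed in $L_n^{(k)}$ are those on which $u=\kappa e^{iq}$, with $\kappa\in[0,1]$ constant and $q$ a real polynomial of degree less than $k$. If $u=e^{i\theta}$ with $\theta$ smooth, the path has curvature 1 and torsion $\tau=\theta'$. Its Frenet frame is written $T,N,B$.

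For two controls, differentiating $\tilde FF^\top$ gives the operator norm bound

$$|\tilde F(s)-F(s)|\le\int_0^s|\tilde u-u|. \tag{1}$$

We also use the classical chord bound for a valid path of length $\ell\le2\pi$:

$$|\gamma(\ell)-\gamma(0)|\ge2\sin(\ell/2). \tag{2}$$

It follows by integrating $T(s)\cdot T(\ell/2)\ge\cos(s-\ell/2)$. For $\ell\le\pi$ the right side of (2) is at least $2\ell/\pi$. Throughout, $\|\cdot\|$ is the $L^2$ norm.

## III. Solution

We first show that a path competing with a short helicoidal arc pays for the squared difference between their controls. We then bound that difference on each piece, add up the losses, and construct a path that attains the total.

### A. Initial setup

We use two facts from [4], which are also presented in [5].

First, the maximum principle gives each shortest path of positive length a *multiplier*. This is a nonzero triple $(p,m,\lambda)\in\mathbb R^3\times\mathbb R^3\times[0,\infty)$ such that $M=m+p\times\gamma$ satisfies, almost everywhere,

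$$M\cdot T=0,\qquad |M|\,T'=M\times T,\qquad p\cdot T+|M|=\lambda. \tag{3}$$

Here $p$ is the costate of $\gamma$, and $M$ is the cross product of $T$ with the costate of $T$.

Second, each shortest path is of type CSC or CCC, possibly with empty pieces, or else it is smooth with curvature 1 and nowhere vanishing torsion.

Put $c=-p\cdot m=-p\cdot M$ and $\mu=|M|$. Where $M\ne0$, equation (3) gives $M=\mu B$. From $M'=p\times T$ and then $p'=0$ we obtain

$$p=(\lambda-\mu)T-\mu'N-\mu\tau B,\qquad \mu^2\tau=c,\qquad \mu''=\lambda-\mu+\mu\tau^2. \tag{4}$$

We call a path of positive length *helicoidal* if it has a multiplier with $c\ne0$. Then $M$ never vanishes, so the path solves the analytic system

$$\gamma'=T,\qquad T'=M\times T/|M|. \tag{5}$$

Every shortest path with nonvanishing torsion is helicoidal in this sense. Indeed, $M\equiv0$ would force the multiplier to vanish, and $c=\mu^2\tau\ne0$ wherever $M\neq0$. Eliminating $\mu$ from (4) gives Sussmann's equation

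$$\tau''=\frac{3\tau'^2}{2\tau}-2\tau^3+2\tau-\zeta\tau\sqrt{|\tau|},\qquad \zeta=\frac{2\lambda}{\sqrt{|c|}}. \tag{6}$$

A goal is *helicoidal* if all its shortest paths are. Every other goal has $L_3=L$.

**Lemma 1.** *Let $\gamma$ be helicoidal with multiplier $(p,m,\lambda)$. If $\hat M=\hat m+\hat p\times\gamma$ is everywhere parallel to $B$, then $(\hat p,\hat m)=a(p,m)$ for some real $a$. In particular, the multiplier is unique up to a positive factor.*

*Proof.* Write $\hat M=\hat\mu B$. Differentiating gives $\hat p\cdot B=-\hat\mu\tau$, so $\hat\mu^2\tau=-\hat p\cdot\hat m$ is constant. By (4) and continuity, $\hat\mu=a\mu$. Then $(\hat p-ap)\times T\equiv0$. Since $T$ is not constant, $\hat p=ap$, and hence $\hat m=am$. For another multiplier, (3) gives $\hat M=|\hat M|B$, so $a>0$ and $\hat\lambda=a\lambda$. ∎

### B. Comparing a path with a helicoidal arc

Let $\gamma$ be helicoidal, with length $\ell$, control $u$ and goal $(x,v)$. Let $\tilde\gamma$ be a valid path with length $\sigma\ell$, control $\tilde u$ and goal $(tx,v)$, where $\sigma,t>0$. Write $\tilde T(s)$ and $\tilde F(s)$ for its tangent and frame at arclength $\sigma s$. On $[0,\ell]$ put

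$$W=\tilde T-T,\qquad e(s)=\sigma\tilde u(\sigma s)-u(s),\qquad \rho=t/\sigma,\qquad A=\int_0^\ell\mu .$$

Then $W$ vanishes at both ends and $\int W=(\rho-1)x$.

**Lemma 2.** *We have*

$$\int_0^\ell\Big(\mu|W'|^2+(\lambda-2\mu)|W|^2\Big)\le2\lambda\ell(1-\rho)+A\,\frac{t^2-1+(1-\rho)^2(1+2\rho)}{\rho^2}, \tag{7}$$

*with equality if $\tilde\gamma$ has curvature 1 almost everywhere.*

*Proof.* Call the left side $Q$. By (4), $(\mu T')'=-p+(\lambda-2\mu)T$. Both tangents are unit vectors, so $2T\cdot W=-|W|^2$. Expanding and integrating by parts gives

$$\int\mu\big(|\tilde T'|^2-1\big)=\int\mu|W'|^2-2\int(\mu T')'\cdot W=Q+2(\rho-1)\,p\cdot x .$$

The left side is at most $(\sigma^2-1)A$, with equality for curvature 1. By (3), $p\cdot x=\lambda\ell-A$. Hence $Q\le2\lambda\ell(1-\rho)+A(\sigma^2-3+2\rho)$, which is (7). ∎

Call $\gamma$ *short* if $\ell\le1/4$ and $\max\mu\le2\mu_0$, where $\mu_0=\min\mu$.

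**Lemma 3.** *If $\gamma$ is short and $\sigma\ell\le\pi$, then*

$$(1-3\ell)\,\mu_0\|e\|^2\le2\lambda\ell(1-\rho)+6\mu_0\ell\max(t^2-1,0). \tag{8}$$

*For $t=1$ the right side is at most $2\lambda(\sigma\ell-\ell)$. A short arc is the unique shortest path to its goal.*

*Proof.* By (2), $t\ell\ge t|x|\ge2\sigma\ell/\pi$, so $\rho\ge2/\pi$. Thus $\rho^{-2}\le3$ and $(1+2\rho)\rho^{-2}\le6$.

Wirtinger's inequality $\|W\|\le(\ell/\pi)\|W'\|$ gives $Q\ge(1-\ell^2)\mu_0\|W'\|^2$. Since $|x|\ge2\ell/\pi$, it also gives

$$(1-\rho)^2\le\ell\|W\|^2/|x|^2\le\ell\|W'\|^2/4 .$$

Substitute these bounds and $A\le2\mu_0\ell$ into (7). It follows that $(1-4\ell^2)\mu_0\|W'\|^2$ is at most the right side of (8).

Next, $W'=\tilde Fe+(\tilde F-F)u$, so (1) gives $\|W'\|\ge(1-\ell)\|e\|$. Since $(1-4\ell^2)(1-\ell)^2\ge(1-\ell)^3\ge1-3\ell$, we obtain (8).

For $t=1$, use $1-1/\sigma\le\sigma-1$. If also $\sigma\le1$, then $e=0$. This gives $\sigma|\tilde u|=1$, so $\sigma=1$ and $\tilde\gamma=\gamma$. ∎

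### C. Bounding the error of one piece

Let $a_1=1/12$ and $a_2=1/720$. On an interval of length $\delta$, the squared $L^2$ distance from $s^k/k!$ to the polynomials of degree less than $k$ is $a_k\delta^{2k+1}$. Let $P$ be the orthogonal projection onto those polynomials. Part (i) below is standard; see [9].

**Lemma 4.** *Suppose $|\theta'|,|\theta''|,|\theta'''|\le K$ on an interval of length $\delta$ containing $s_0$. As $\delta\to0$, with error terms depending only on $K$:*

*(i) $\sup|\theta-P\theta|=O(\delta^k)$ and $\|\theta-P\theta\|^2=\big(a_k\theta^{(k)}(s_0)^2+o(1)\big)\delta^{2k+1}$.*

*(ii) For every $\kappa\ge0$ and every real polynomial $q$ of degree less than $k$,*

$$\|e^{i\theta}-\kappa e^{iq}\|^2\ge\big(a_k\theta^{(k)}(s_0)^2-o(1)\big)\delta^{2k+1}.$$

*Proof.* Part (i) follows from Taylor's formula.

For (ii), we may assume that the left side is at most $K^2\delta^{2k+1}$. Let $f(\alpha)$ be the distance from $e^{i\alpha}$ to the ray $[0,\infty)$. It is periodic and 1-Lipschitz, vanishes only on $2\pi\mathbb Z$, and equals $|\sin\alpha|$ near 0. Also $|e^{i\theta}-\kappa e^{iq}|\ge f(\theta-q)$.

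The function $\theta-q$ is within $O(\delta^2)$ of an affine function. The mean of $f^2$ over the range of that affine function therefore tends to zero. This forces the range to lie within $o(1)$ of a single multiple of $2\pi$. After adding that multiple to $q$, we have $f(\theta-q)\ge(1-o(1))|\theta-q|$. Now use $\|\theta-q\|\ge\|\theta-P\theta\|$ and (i). ∎

### D. Bounding the gap from below

For a helicoidal path with control $e^{i\theta}$ and $\theta^{(k)}\not\equiv0$, define

$$C_k(\gamma)=\frac{a_k}{2\lambda}\left(\int\big(\mu\,|\theta^{(k)}|^2\big)^{\frac1{2k+1}}ds\right)^{2k+1}\in(0,\infty]. \tag{9}$$

By Lemma 1 this does not depend on the multiplier.

**Proposition 5.** *Let $g$ be helicoidal. If $k=2$, assume that no shortest path to $g$ has constant torsion. Then $\Gamma:=\liminf n^{2k}\big(L_n^{(k)}(g)-L(g)\big)$ is at least $C_k(\gamma)$ for some shortest path $\gamma$.*

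*Proof.* Assume $\Gamma<\infty$. Along a subsequence, choose valid paths $\gamma_n$ to $g$ with at most $n$ pieces and lengths $\ell_n$ such that $n^{2k}(\ell_n-L)\to\Gamma$. We may assume that they converge in $C^1$, after linear reparametrization, to a shortest path $\gamma$. Let $(p,m,\lambda)$ be its multiplier.

*Step 1: replace parts of $\gamma_n$ by shortest paths.* Cut $\gamma$ into $J$ parts $\gamma^j$ of length $h=L/J$. Take $J$ so large that $h<1/4$ and $\max\mu<2\min\mu$ on each part. Cut $\gamma_n$ into $J$ equal parts $\gamma_n^j$.

Let $\beta_n^j$ be a shortest path with the same end configurations as $\gamma_n^j$, and let $d_n^j\ge0$ be the length it saves. The $\beta_n^j$ join to form a valid path to $g$, so

$$\sum_jd_n^j\le\ell_n-L. \tag{10}$$

Any limit of $\beta_n^j$ is therefore a valid path with the ends and length of $\gamma^j$. By Lemma 3, $\beta_n^j\to\gamma^j$.

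*Step 2: the replacements are short helicoidal arcs.* Choose multipliers of norm 1 for the $\beta_n^j$, and pass to a subsequence on which they converge. Conditions (3) pass to the limit, because $M$ and $T$ converge uniformly and $T'$ converges weakly. By Lemma 1, after rescaling, the multipliers converge to $(p,m,\lambda)$.

Thus $\beta_n^j$ is helicoidal for large $n$. By continuous dependence in (5), its functions $\mu$ and $\tau$ converge, with their derivatives, to those of $\gamma^j$. In particular it is short.

*Step 3: add up the losses.* Subdivide each $\gamma_n^j$ at $\lceil\sqrt n\rceil$ further equally spaced points. It now has $n_j$ pieces, all of length $o(1)$, and $\sum_jn_j\le n+o(n)$. Put

$$w_j=h\Big(\min_{\gamma^j}\mu\cdot\min_{\gamma^j}|\theta^{(k)}|^2\Big)^{\frac1{2k+1}}.$$

After a rigid motion, apply Lemma 3 with $t=1$ to the arc $\beta_n^j$ and the competitor $\gamma_n^j$. Apply Lemma 4(ii) on each piece. By convexity, the piece lengths satisfy $\sum_i\delta_i^{2k+1}\ge(\sum_i\delta_i)^{2k+1}/n_j^{2k}$. For each $j$ with $w_j>0$ this yields

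$$2(\lambda+o(1))\,d_n^j\ge(1-3h-o(1))\,a_k\,\frac{w_j^{2k+1}}{n_j^{2k}}.$$

Hölder's inequality gives $\sum w_j^{2k+1}/n_j^{2k}\ge(\sum w_j)^{2k+1}/(\sum n_j)^{2k}$. With (10), we conclude that

$$2\lambda\Gamma\ge(1-3h)\,a_k\Big(\sum_jw_j\Big)^{2k+1}.$$

As $J\to\infty$, the sum tends to the integral in (9), which is positive. Hence $\lambda>0$ and $\Gamma\ge C_k(\gamma)$. ∎

### E. Solving for a matching path

**Proposition 6.** *Let $\gamma$ be a helicoidal path of length $\ell$ to $g=(x,v)$, with $\lambda>0$ and $\theta^{(k)}\not\equiv0$. Then $\limsup n^{2k}\big(L_n^{(k)}(g)-\ell\big)\le C_k(\gamma)$. Pieces of curvature exactly 1 suffice.*

*Proof.* For $\vartheta\in L^\infty[0,\ell]$ and $\sigma>0$, consider the path of length $\sigma\ell$ with control $e^{i\vartheta(s/\sigma)}$. Its frame, reparametrized on $[0,\ell]$, depends smoothly on $(\vartheta,\sigma)$ in the uniform norm. So does its goal $\Phi(\vartheta,\sigma)$.

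Vary $(\theta,1)$ in the direction $(\eta,\dot\sigma)$ and put $\xi=\dot\sigma B-\eta N$. To first order, the frame at $s$ rotates by the vector $\int_0^s\xi$, and the endpoint moves by $\int_0^\ell\big(\dot\sigma T+\xi\times(x-\gamma)\big)$.

*Step 1: $D\Phi$ is onto, even with $\eta$ smooth.* Suppose that $(\hat p,\hat\nu)$, with $\hat\nu\perp v$, annihilates the image. Put $\hat M=v\times\hat\nu+\hat p\times(\gamma-x)$. Then

$$\int_0^\ell\Big(\dot\sigma\,(\hat p\cdot T+\hat M\cdot B)-\eta\,\hat M\cdot N\Big)=0$$

for all smooth $\eta$ and all $\dot\sigma$. Thus $\hat M\cdot N=0$. It follows that $\hat M\cdot T$ is constant, and it vanishes at $s=\ell$. Lemma 1 gives $(\hat p,\hat M)=a(p,M)$. The coefficient of $\dot\sigma$ is then $a\lambda\ell$, so $a=0$ and $(\hat p,\hat\nu)=0$.

Fix five smooth directions $(\eta_i,\dot\sigma_i)$ that $D\Phi$ maps to a basis.

*Step 2: reach the goal exactly.* Fix a continuous density $\varphi>0$ with $\int_0^\ell\varphi=1$. Cut $[0,\ell]$ into $n$ cells of equal $\varphi$-mass, and let $P_n$ apply $P$ on each cell.

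The error $e_n=P_n\theta-\theta$ is $O(n^{-k})$ and has mean zero on each cell. Hence $\int_0^se_nN=O(n^{-k-1})$ uniformly in $s$. The second-order remainder is $O(n^{-2k})$. So the frame and goal of $(P_n\theta,1)$ are within $O(n^{-k-1})$ of those of $\gamma$.

Near $0\in\mathbb R^5$, the maps

$$z\mapsto\Phi\Big(P_n\big(\theta+\textstyle\sum z_i\eta_i\big),\ 1+\sum z_i\dot\sigma_i\Big)$$

converge in $C^1$ to a map whose derivative at 0 is invertible. By the inverse function theorem, for large $n$ they take the value $g$ at some $z=O(n^{-k-1})$. This gives an $n$-piece path of curvature 1 to $g$.

*Step 3: compute its length.* For this path, $\sigma-1$, $W$ and $|W'|-|e_n|$ are all $O(n^{-k-1})$. Equality in (7) with $t=1$, followed by Lemma 4(i), gives

$$2\lambda(\sigma\ell-\ell)=\int\mu e_n^2+O(n^{-2k-1})=n^{-2k}\Big(a_k\int\mu|\theta^{(k)}|^2\varphi^{-2k}+o(1)\Big).$$

Take $\varphi$ proportional to $(\mu|\theta^{(k)}|^2+\epsilon)^{1/(2k+1)}$ and let $\epsilon\to0$. ∎

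## IV. Special Cases

The construction above is not uniform in the goal. It fails for $\zeta=0$, and its error terms depend on the length and torsion of the arc. We treat these three issues in turn, with $k=1$.

### A. Arcs with $\zeta=0$

Next to the goals of certain such arcs lies a layer of thickness of order $n^{-2}$ in which an arm must travel almost a full circle.

**Proposition 7.** *There is an absolute constant $n_0$ with the following property. For each $h\in(0,1/4]$ there are a nonempty open set $U\subset S^2\times S^2$ and a continuous function $X:U\to(0,\infty)$ such that, whenever*

$$n\ge n_0,\qquad(y,v)\in U,\qquad1\le t\le1+10^{-6}h^2n^{-2},$$

*the goal $g=(tX(y,v)\,y,\ v)$ has $L(g)\le2h$ and $L_n(g)\ge2\pi-4h$.*

*Proof.* We build a family of arcs with the four parameters $(\mu(0),\mu'(0),\theta(0),\ell)$. The angle $\theta(0)$ fixes the initial vectors $N$ and $B$. At $s=0$ set

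$$m=\mu B,\qquad p=-\mu T-\mu'N-B/\mu,$$

and solve (5) on $[0,\ell]$. We have $c=1$, so $M$ never vanishes. Differentiation shows that $M\cdot T$ and $p\cdot T+|M|$ are constant, and both start at 0. The solution is thus helicoidal with $\lambda=0$. Since $\mu=\tau^{-1/2}$, different parameters give different paths.

The parameters $(1,0,0,h/2)$ give the helix $\mu=\tau=1$. Restrict to an open neighborhood in which every arc is short and

$$h/4\le\ell\le h,\qquad 1/2\le\tau\le2,\qquad|\tau'|,|\tau''|\le2 .$$

Map each arc with goal $(x,v)$ to $(x/|x|,v)\in S^2\times S^2$. This map is injective. To see this, name two arcs with the same image so that their goals are $(x,v)$ and $(tx,v)$ with $t\le1$. Then (8) gives $e=0$. Both have curvature 1, so $\sigma=1$ and they coincide.

By invariance of domain, the map is a homeomorphism onto an open set $U$. Put $X=|x|$.

Now let $t$ be as in the statement. The dilated arc $t\gamma$ is valid, so $L(g)\le2h$. Suppose that a valid path to $g$ has at most $n$ pieces and length at most $\pi$. Refine its pieces to at most $2n$ subintervals of $[0,\ell]$, each of length at most $\ell/n$. For $n$ above an absolute constant, Lemma 4(ii) and convexity give

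$$\|e\|^2\ge\Big(\frac1{48}-o(1)\Big)\frac{\ell^3}{4n^2}\ge\frac{\ell^3}{200n^2}.$$

But (8) gives $\|e\|^2\le72\,\ell\,(t-1)$. Hence $t-1\ge\ell^2/(14400n^2)>10^{-6}h^2n^{-2}$, a contradiction.

So every valid path to $g$ with at most $n$ pieces has length $\tilde\ell>\pi$. If $\tilde\ell\le2\pi$, then (2) gives $\sin(\tilde\ell/2)\le h$, and so $\tilde\ell\ge2\pi-\pi h$. ∎

### B. Distant goals

**Lemma 8.** *There is an absolute constant $D$ such that every helicoidal shortest path satisfies $\int(1+|\tau|)\,ds\le D$. Consequently $L_3(x,v)=L(x,v)$ for $|x|>D$.*

*Proof.* By (4), the function $y=\mu\sin(\theta-\theta(s_0))$ solves $y''=(\lambda/\mu-1)y$. If $\theta$ changes by $\pm\pi$ on $[s_0,s_1]$, then $y$ vanishes at both ends and $\int y'^2\le\int y^2$ there. Wirtinger's inequality gives $s_1-s_0\ge\pi$. As $\theta$ is monotone, $\int|\tau|\le\pi$ on every interval of length at most 1. It remains to bound the length $\ell$.

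Each unit interval contains an interval $I$ of length $1/4$ with $\int_I|\tau|\le\pi/4$. On $I$, the normal $N$ turns through at most $(1+\pi)/4<\pi/3$. So $|T(s)-T(s')|\ge|s-s'|/2$ there, and

$$\Big|\int_IT\Big|^2=|I|^2-\frac12\iint_{I\times I}|T(s)-T(s')|^2\le|I|^2-\frac{|I|^4}{48}.$$

Therefore $|x|\le\ell-c_0\lfloor\ell\rfloor$ for an absolute constant $c_0>0$.

On the other hand, a planar left–straight–left path of length at most $4\pi+2$ returns to its starting point with any prescribed direction. Using one at each end of the segment from 0 to $x$ gives

$$L(x,v)\le|x|+8\pi+4. \tag{11}$$

Together these inequalities bound $\ell$. ∎

### C. Arcs with large torsion

Lemma 8 bounds the integral of the torsion but not its maximum. We therefore need a construction that uses only the oscillation of $\theta$. It is based on spatial biarc interpolation [12] and the following replacement.

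Let $r\le R$. An arc of radius $R$ and angle $\alpha\le2\pi$ has the same end configurations as the planar CSC path with two arcs of radius $r$ and angle $\alpha/2$ and a segment of length $2(R-r)\sin(\alpha/2)$. The CSC path is shorter by

$$(R-r)\big(\alpha-2\sin(\alpha/2)\big). \tag{12}$$

**Lemma 9.** *There are absolute constants $\delta_0,K>0$ with the following property. Suppose that a path of length $h\le\delta_0$ has control $e^{i\theta}$, where $\theta$ has oscillation at most $\delta\le\delta_0$. Then its end configurations are joined by two consecutive CSC paths of radius $1-K\delta^2$ and total length at most $h$.*

*Proof.* Rotate the frame so that $|\theta|\le\delta$, and reparametrize $\theta$ on $[0,1]$. For $w\in L^\infty([0,1];\mathbb C)$, let $T=(T_\perp,T_z)\in\mathbb C\times\mathbb R$ be the tangent generated on $[0,1]$ by the control $hw$. It is real analytic in $(h,w)$, with $T_\perp=h\int_0^sw+O(h^2)$ and $T_z=1+O(h^2)$. Put

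$$\Psi_h(w)=\left(\frac{T_\perp(1)}h,\ \frac{\int T_\perp}{h\int T_z}\right),\qquad\chi_h(w)=\Big|\int T\Big| .$$

Both $\Psi_h$ and $(\chi_h-1)/h^2$ extend analytically to $h=0$. For small $h>0$, $\Psi_h$ determines the final direction and the direction of the chord.

The map $\Psi_0(w)=\big(\int w,\int(1-s)w\big)$ is a linear isomorphism on the functions that are constant on each half of $[0,1]$. For $(h,\theta)$ near $(0,0)$, the implicit function theorem gives a unique such function $S=S(h,\theta)$ near 1 with $\Psi_h(S)=\Psi_h(e^{i\theta})$. It is analytic in $(h,\theta)$.

By uniqueness $S(h,0)=1$, and by reflection $S(h,-\theta)=\overline{S(h,\theta)}$. Put $\sigma=\chi_h(e^{i\theta})/\chi_h(S)$. Then $|S|-1$ and $(\sigma-1)/h^2$ are analytic, even in $\theta$, and zero at $\theta=0$. Hence, with absolute constants,

$$|S|=1+O(\delta^2),\qquad\sigma=1+O(h^2\delta^2).$$

Dilate the unit-length path with control $hS$ by the factor $\sigma h$. The result has the required end configurations and length $h+O(h^3\delta^2)$. It consists of two arcs with radii $\sigma/|S|=1+O(\delta^2)$ and angles $h|S|/2\in[h/4,h]$.

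Replace each arc by a CSC path of radius $r=1-K\delta^2$. By (12), each replacement saves at least $(K-O(1))\,\delta^2h^3/1600$. Choose $K$ so large that this covers the excess $O(h^3\delta^2)$. Then decrease $\delta_0$ so that $K\delta_0^2<1/2$. ∎

**Proposition 10.** *There are absolute constants $K_1$ and $n_0$ such that, for $n\ge n_0$, every goal $g$ is reached by a chain of at most $n/3$ CSC paths of radius $1-K_1n^{-2}$ and total length at most $L(g)$.*

*Proof.* Put $\delta=12D/n$ and $K_1=144KD^2$. Take $n_0\ge12$ so large that $\delta\le\delta_0$, and choose a shortest path to $g$.

If it is helicoidal, Lemma 8 lets us cut it into $\lfloor n/6\rfloor$ parts, each with $\int(1+|\tau|)\le\delta$. Apply Lemma 9 to each part.

Otherwise it has at most three pieces, and no arc makes a full turn. Replace each arc as in (12), and regard a segment as a CSC path with empty arcs. ∎

## V. Results

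**Theorem 1.** *If $g$ is not helicoidal, then $L_n^{(k)}(g)=L(g)$ for $n\ge3$ and $k=1,2$. If $g$ is helicoidal, then*

$$\lim_{n\to\infty}n^2\big(L_n^{(1)}(g)-L(g)\big)=\min_\gamma\ \frac1{12\,\zeta}\left(\int_\gamma|\tau|^{1/2}ds\right)^3 .$$

*If in addition no shortest path to $g$ is a helix, then*

$$\lim_{n\to\infty}n^4\big(L_n^{(2)}(g)-L(g)\big)=\min_\gamma\ \frac1{720\,\zeta}\left(\int_\gamma|\tau'|^{2/5}|\tau|^{-1/10}ds\right)^5 .$$

*The minima run over the shortest paths to $g$, the constant $\zeta$ is that of (6), and $\zeta=0$ gives the value $+\infty$. The limits are unchanged if every curved piece must have curvature exactly 1.*

*Proof.* The first statement is Sussmann's classification. For $\lambda>0$, equations (4) and (6) give $\mu/\lambda=2/(\zeta\sqrt{|\tau|})$. So the expressions being minimized are $C_1(\gamma)$ and $C_2(\gamma)$.

By Proposition 6, the upper limit is at most $C_k(\gamma)$ for every shortest path $\gamma$, using only pieces of curvature 1. By Proposition 5, the lower limit is at least $C_k(\gamma)$ for some shortest path. Hence the limit exists and equals the minimum. ∎

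For an example, take a helix of curvature 1, torsion $\tau\in(0,1)$ and length $\ell\le1/4$. It has the multiplier given by $M=B$, $p=-\tau^2T-\tau B$ and $\lambda=1-\tau^2$. It is short, so by Lemma 3 it is the unique shortest path to its goal. At that goal,

$$L_n-L\sim\frac{\tau^2\ell^3}{24(1-\tau^2)\,n^2}.$$

For the second theorem, define the *radius margin* $\varepsilon_n$. It is the infimum of the $\varepsilon\in(0,1)$ such that every goal $g$ is reached by a path of length at most $L(g)$ made of at most $n$ segments and arcs of radius at least $1-\varepsilon$.

**Theorem 2.** *There are absolute constants $c_1,c_2,n_0>0$, and for each $b\in(0,2\pi)$ a constant $c(b)>0$, such that for all $n\ge n_0$:*

$$\text{(a)}\qquad\frac{c_1}{n^2}\le\int_{\mathbb R^3\times S^2}(L_n-L)\,dg\le\frac{c_2}{n^2},$$

$$\text{(b)}\qquad\frac{c(b)}{n^2}\le\operatorname{vol}\{g:L_n(g)-L(g)>b\}\le\frac{c_2}{b\,n^2},$$

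$$\text{(c)}\qquad\frac{c_1}{n^2}\le\varepsilon_n\le\frac{c_2}{n^2}.$$

*Proof.* *Upper bounds.* Proposition 10 gives the upper bound in (c). Dilating its paths by $t=(1-K_1n^{-2})^{-1}$ makes them valid, so

$$L_n(x,v)\le t\,L(x/t,v)\qquad\text{for every }(x,v).$$

By Lemma 8, the gap vanishes for $|x|>D$. A change of variables gives

$$\int(L_n-L)\le t^4\int_{|x|\le D/t}L-\int_{|x|\le D}L\le(t^4-1)\int_{|x|\le D}L .$$

The last integral is finite by (11), and $t^4-1=O(n^{-2})$. This proves the upper bound in (a). Markov's inequality gives the one in (b).

*Lower bounds.* Apply Proposition 7 with $h$ so small that $2\pi-6h>b$. All its goals have gap greater than $b$. In polar coordinates, their volume is at least $10^{-6}h^2n^{-2}\int_UX^3$. This proves the lower bound in (b), and the case $b=1$ gives the one in (a).

For (c), take $h=1/4$ and a goal $g=(X(y,v)\,y,v)$ of Proposition 7. Let $\varepsilon$ have the property that defines $\varepsilon_n$, and put $t=1/(1-\varepsilon)$. If $t\le1+10^{-6}h^2n^{-2}$, dilation gives $L_n(tXy,v)\le tL(g)\le1$. This contradicts Proposition 7. Hence $\varepsilon\ge\frac12\,10^{-6}h^2n^{-2}$. ∎

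**Corollary 3.** *The helicoidal goals have positive volume. For almost all of them, both formulas of Theorem 1 apply and give finite positive limits.*

*Proof.* By Theorem 1 these goals form the set $\{L_3>L\}$, which has positive volume by Theorem 2(b). By Theorem 2(a) and Fatou's lemma, the first limit is finite almost everywhere. So almost every helicoidal goal has a shortest path with $\zeta>0$. Helices of curvature 1 form a smooth three-parameter family, so their goals have volume zero. ∎

## VI. Discussion

### A. Choice of breakpoints

For $k=1$, the best density in Proposition 6 is proportional to $(\mu\tau^2)^{1/3}$, and hence to $\sqrt{|\tau|}$. For a curve of curvature 1, $\sqrt{|\tau|}\,ds$ is the classical element of conformal arclength [13]. So, when $\zeta>0$, equal steps of conformal arclength are asymptotically optimal. Arcs of larger radius and straight pieces do not improve the leading term.

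### B. Choice of comparison path

Proposition 5 compares each part of the arm's path with the shortest path between that part's own ends. A direct comparison with the limit $\gamma$ would require a rate of convergence, which a degenerate minimum need not supply. Short arcs are never degenerate, by Lemma 3. This is why Theorem 1 needs no second-order hypothesis.

### C. Number of joints

The upper bounds of Theorem 2 are achieved by copies of the RRPRR arm of [2] joined in series. The lower bounds hold for every arm built from arc and segment units. Thus $\Theta(\epsilon^{-1/2})$ joints are necessary and sufficient for such an arm to bring the integrated gap, or the radius margin, below $\epsilon$.

## VII. Conclusions

This paper determined how far arm models of the 3D Dubins path can be improved by adding joints. Where three pieces do not suffice, the loss is, for almost every goal, asymptotic to an explicit constant times $n^{-2}$ with arcs and segments, and times $n^{-4}$ with helices. For arcs and segments, the integrated loss, the volume of goals that lose more than a fixed $b\in(0,2\pi)$, and the radius margin all have exact order $n^{-2}$.

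The constants in Theorem 2 are not matched, and we have not proved its analogue for helical pieces. Both are natural next questions.
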